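# A geometric control condition for linear dispersive equations on tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equations and systems $u_t=i\omega(D)u+Vu$ on a torus of any dimension. The dispersion relation $\omega$ is real or Hermitian. It is the sum of a symbol of finite order and of a rational function, whose poles are removed from the Fourier spectrum. The potential $V$ is analytic in space and integrable in time. We prove that $u$ is observable through a continuous scalar weight $\chi(x,t)$ if and only if $\{\chi\neq0\}$ meets every member of a family of uniformly moving subtori. This family depends only on the eigenvalues of $\omega$. We make the condition explicit for the Zakharov–Kuznetsov, Kadomtsev–Petviashvili and non-elliptic Schrödinger equations, and we deduce controllability and stabilization theorems. A counterexample shows that the analyticity of $V$ cannot be replaced by smoothness.

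## 1. Introduction

The linear Schrödinger, Zakharov–Kuznetsov (ZK), Kadomtsev–Petviashvili (KP) and water wave equations all have the form
$$u_t=i\omega(D)u,\qquad D=-i\nabla,$$
with a real dispersion relation $\omega$. On the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ their control properties differ widely. Some can be observed from any open set, some require a region meeting every geodesic, and others lie in between. In this paper we give one necessary and sufficient condition for all of them, and we show that it is unaffected by analytic potentials.

### 1.1. Historical background

For the wave equation the answer is the geometric control condition of Bardos, Lebeau and Rauch [3]: every ray must meet the observation region. Burq and Gérard [6] showed that it becomes an exact criterion for continuous weights. Moving regions are treated in [18].

For the Schrödinger equation on a torus every open set suffices. This was proved by Jaffard [12] and Komornik [14], following Haraux [10] and using Kahane's theory of lacunary series [13]. Potentials and rough observation sets were studied in [2, 5, 7], and quantitative estimates in [17].

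The closest general result is due to Anantharaman, Fermanian-Kammerer and Macià [1]. For Hamiltonians with definite Hessian they reduce semiclassical observability to unique continuation for a family of limit equations. This covers analytic time-dependent potentials, by Holmgren's theorem. They also note that concentration occurs for $\xi_1^2-\xi_2^2$.

Other equations have been treated one at a time. Fractional Schrödinger equations and water waves are studied in [20, 27]. Rivas and Sun [22] proved that KP-II is controllable from a vertical strip but not from a horizontal one; see [25] for KP-I. Vielma Leal and Pastor [26] controlled several equations from the union of two strips.

Our starting point is the work of Capistrano-Filho, Komornik and Pazoto [8]. They proved that the two-dimensional ZK equation is observable from every open set for data with zero mean in the first variable. Their proof shows that the set of space-time frequencies is *sparse*, so that Kahane's theorem applies, and they suggest extending it to more general equations. Sparseness gives no information, however, when some open sets fail to observe, and it does not account for potentials. To our knowledge, no exact criterion was available for general polynomial $\omega$, even with $V=0$.

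### 1.2. Problem setting

Let $K\subset\mathbb Z^d$, and let $\omega(k)$ be a Hermitian $J\times J$ matrix for each $k\in K$. Scalar equations correspond to $J=1$. Let $L^2_K$ be the space of functions in $L^2(\mathbb T^d;\mathbb C^J)$ with Fourier spectrum in $K$, and let $\Pi$ be the orthogonal projection onto it. In the basic case $K=\mathbb Z^d$ we have $\Pi=I$.

Fix $T>0$, a complex matrix potential $V(x,t)$ and a real function $\chi\in C(\mathbb T^d\times[0,T])$. We consider
$$u_t=i\omega(D)u+\Pi(Vu),\qquad u(0)=u_0\in L^2_K. \tag{1.1}$$

**Problem $\mathcal A$.** For which $\chi$ is there a constant $C$ such that all solutions satisfy
$$\|u_0\|_{L^2}^2\le C\int_0^T\!\!\int_{\mathbb T^d}|\chi u|^2\,dx\,dt\ ? \tag{1.2}$$

**Problem $\mathcal B$.** For which $\chi$ can the system
$$z_t=i\omega(D)z+\Pi(Vz+\chi g) \tag{1.3}$$
be steered between any two states of $L^2_K$ in time $T$ by a control $g\in L^2$?

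**Problem $\mathcal C$.** When $V$ and $\chi$ do not depend on time, when can (1.3) be exponentially stabilized by a feedback?

### 1.3. Notation and main results

We use two assumptions.

**(A1)** We have $K=\{k\in\mathbb Z^d:q(k)\ne0\}$ and $\omega=a+p/q$ on $K$. Here $q\not\equiv0$ is a real polynomial, $p$ is a polynomial with Hermitian coefficients, and $a$ is a smooth Hermitian-valued function on $\mathbb R^d$ whose derivatives of some order $m+1$ all tend to zero at infinity.

**(A2)** We have $V=\sum_{h\in\mathbb Z^d}V_h(t)e^{ih\cdot x}$, with $\sum_he^{\rho|h|}\|V_h\|_{L^1(0,T)}<\infty$ for some $\rho>0$.

Assumption (A1) includes every formally self-adjoint differential system with constant coefficients, the powers $|k|^\alpha$ with $\alpha>0$, and the water wave and KP relations. It requires no ellipticity, curvature, Diophantine or constant multiplicity condition. Any other flat torus reduces to $\mathbb T^d$ by a linear change of variables.

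The set of space-time frequencies is
$$\Lambda=\{(k,\tau):k\in K,\ \tau\text{ is an eigenvalue of }\omega(k)\}.$$
For a subgroup $H\subset\mathbb Z^d$ we put $\mathbb T_H=\{x\in\mathbb T^d:e^{ih\cdot x}=1\text{ for all }h\in H\}$. This is a finite union of parallel subtori.

**Definition.** Let $H$ be a subgroup of $\mathbb Z^d$ and let $v\in\mathbb R^d$. The pair $(H,v)$ is *flat* if there are $\lambda_n\in\Lambda$ such that
$$\operatorname{dist}\big(\lambda_n+(h,-v\cdot h),\Lambda\big)\to0\quad\text{for every }h\in H.$$
A *front* is a set of the form
$$\{(x,t):0\le t\le T,\ x\in x_0+tv+\mathbb T_H\},$$
where $(H,v)$ is flat and $x_0\in\mathbb T^d$.

For $J=1$, flatness means that $\omega(k_n+h)-\omega(k_n)\to-v\cdot h$ on $H$ for some sequence $(k_n)$. The group $H=\{0\}$ is always flat, and its front is the whole of $\mathbb T^d\times[0,T]$. At the other extreme, the fronts with $H=\mathbb Z^d$ are rays.

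**Theorem 1.1.** *Assume (A1) and (A2). Then (1.2) holds if and only if*
$$\text{every front meets }\{\chi\ne0\}. \tag{G}$$

The equations that are observable from arbitrarily small regions are therefore the following.

**Corollary 1.2.** *Assume (A1) and (A2). Then (1.2) holds for every $\chi\not\equiv0$ if and only if there are no $h\in\mathbb Z^d\setminus\{0\}$, $s\in\mathbb R$ and $\lambda_n\in\Lambda$ with*
$$\operatorname{dist}\big(\lambda_n+j(h,s),\Lambda\big)\to0\quad\text{for every }j\in\mathbb Z. \tag{1.4}$$
*In particular, let $K=\mathbb Z^d$ and let $\omega$ be a scalar polynomial.*

1. *If $\deg\omega\ge2$ and the principal part of $\omega$ has no zero in $\mathbb Z^d\setminus\{0\}$, then (1.2) holds for every $\chi\not\equiv0$.*
2. *If $\omega$ has integer coefficients, then (1.2) holds for every $\chi\not\equiv0$ if and only if $\omega$ is affine on no lattice line $k+\mathbb Zh$, $h\ne0$.*

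Condition (G) is easy to compute in examples.

**Corollary 1.3.** *Let $J=1$ and assume (A2).*

1. *(ZK.) Let $d\ge2$ and $\omega=k_1(|k|^2-1)$. If $K=\{k_1\neq0\}$, then (1.2) holds for every $\chi\not\equiv0$. If $K=\mathbb Z^d$, it holds if and only if $\{\chi\ne0\}$ meets $\mathbb T\times\{y\}\times[0,T]$ for every $y\in\mathbb T^{d-1}$.*
2. *(KP-I and KP-II.) Let $d=2$, $K=\{k_1\ne0\}$ and $\omega=k_1^3\pm k_2^2/k_1$. Then (1.2) holds if and only if $\{\chi\neq0\}$ meets every moving circle $\{x_2=y+ct\}$, with $y\in\mathbb T$ and $c\in\mathbb R$.*
3. *(Schrödinger equations of any signature.) Let $K=\mathbb Z^d$ and let $\omega$ be a real quadratic form. If $\chi=\chi(x)$, then (1.2) holds if and only if $\{\chi\ne0\}$ meets every translate of $\mathbb T_H$, for every subgroup $H$ on which $\omega$ vanishes.*

**Remark.** For $\omega=|k|$, and for systems with eigenvalues $\pm|k|$, the smallest fronts are the rays of speed one. Thus (G) reduces to the classical geometric control condition. The first assertion of Corollary 1.3(1) with $d=2$ and $V=0$ is the small-ball theorem of [8]. For the elliptic Schrödinger equation, [2, 5, 7] allow time-independent potentials much rougher than ours, and we do not recover those results.

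For general equations some assumption like (A2) is necessary.

**Theorem 1.4.**

1. *Let $d=2$, $K=\mathbb Z^2$ and $\omega=k_1^2-2k_2^2$, so that every $\chi\not\equiv0$ satisfies (G). There is a real $W\in C^\infty(\mathbb T^2)$ such that (1.1) with $V=iW$ has a nonzero stationary solution vanishing on a nonempty open set.*
2. *Assume (A1). The set of $V\in L^1(0,T;C(\mathbb T^d))$ for which (1.2) holds is open and dense if (G) holds, and empty otherwise.*

Finally we answer Problems $\mathcal B$ and $\mathcal C$.

**Theorem 1.5.** *Assume (A1) and (A2). The system (1.3) is exactly controllable in $L^2_K$ in time $T$ if and only if (G) holds.*

**Theorem 1.6.** *Assume (A1) and (A2), with $V$ and $\chi$ independent of time.*

1. *If (G) holds for some $T$, then for every $\gamma>0$ there is a bounded feedback $g=Fz$ such that $\|z(t)\|\le Ce^{-\gamma t}\|z(0)\|$ for all $t\ge0$.*
2. *If $V^*=-V$, then the damping $g=-\chi z$ gives uniform exponential decay if and only if (G) holds for some $T$.*

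### 1.4. Structure of the article

If (1.2) fails, we recenter the frequencies and obtain a limit equation with a nonzero solution that vanishes on $\{\chi\neq0\}$. These limit equations are introduced in Section 2. Section 3 contains the main algebraic step: a limit equation can recur only near a linear subspace of frequency space, and it is invariant under the lattice points of this subspace. In Section 4 we deduce that, for a minimal limit equation, the unobserved solution is analytic in the orthogonal space directions. This proves Theorem 1.1. Section 5 treats the examples, Section 6 proves the control results, and Section 7 lists some open questions.

The use of limits of translates goes back to Beurling [4], to Hörmander's localizations at infinity [11, §10.2] and to the theory of limit operators [21]. See [23] for a recent application to the observability of transport systems. The study of unobserved solutions comes from [3]. Laurent and Loyola [16] derived analyticity in time from observability estimates.

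## 2. Well-posedness and limit equations

We assume (A1) and (A2) in Sections 2–4.

Some eigenvalues escape to infinity when the frequencies are recentered, so we enlarge the class of symbols. An *extended matrix* is a Hermitian operator $\alpha$ on a subspace $D(\alpha)\subset\mathbb C^J$, possibly $\{0\}$. We regard $\alpha$ as equal to $\infty$ on $D(\alpha)^\perp$. The operators
$$r(\alpha)=(\alpha-i)^{-1}\quad\text{and}\quad e^{it\alpha}$$
are extended by zero on $D(\alpha)^\perp$. We write $\alpha_n\to\alpha$ if $r(\alpha_n)\to r(\alpha)$.

Every sequence $(\alpha_n)$ has a subsequence with orthonormal eigenbases and eigenvalues satisfying
$$e_{n,j}\to e_j,\qquad \tau_{n,j}\to\tau_j\in\mathbb R\cup\{\infty\},\qquad 1\le j\le J. \tag{2.1}$$
Its limit is the extended matrix with eigenpairs $(\tau_j,e_j)$. Hence the extended matrices form a compact metric space, and $(\alpha,s)\mapsto\alpha+s$ is continuous for real $s$. For $J=1$ this space is $\mathbb R\cup\{\infty\}$.

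Let $\mathcal X$ be the compact metrizable space of maps from $\mathbb Z^d$ to extended matrices, with pointwise convergence. We view $\omega$ as an element of $\mathcal X$ by setting $D(\omega(k))=\{0\}$ for $k\notin K$. For $\sigma\in\mathcal X$ let $\Lambda(\sigma)$ be the set of $(k,\tau)$ such that $\tau$ is a finite eigenvalue of $\sigma(k)$. For $\lambda=(k,\tau)\in\Lambda(\sigma)$ put
$$\sigma^\lambda(h)=\sigma(k+h)-\tau .$$
Let $X(\sigma)$ be the closure of $\{\sigma^\lambda:\lambda\in\Lambda(\sigma)\}$, and let $X_\infty(\sigma)$ be the set of limits of $\sigma^{\lambda_n}$ with $|\lambda_n|\to\infty$. A set $Y\subset\mathcal X$ is *invariant* if $\sigma^\lambda\in Y$ whenever $\sigma\in Y$ and $\lambda\in\Lambda(\sigma)$.

If $\sigma_n\to\sigma$, then by (2.1) the points of $\Lambda(\sigma)$ are exactly the limits of points of $\Lambda(\sigma_n)$. It follows that $X(\sigma)$ and $X_\infty(\sigma)$ are compact and invariant, and that $0\in\Lambda(\eta)$ for every $\eta\in X(\sigma)$. It also follows that $(H,v)$ is flat if and only if some $\sigma\in X(\omega)$ satisfies
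$$(h,-v\cdot h)\in\Lambda(\sigma)\quad\text{for all }h\in H. \tag{2.2}$$

**Definition.** A *$\sigma$-solution with source $f$* is a distribution $u=\sum_kc_k(t)e^{ik\cdot x}$ whose coefficients are continuous on $[0,T]$ and satisfy
$$c_k(t)=e^{it\sigma(k)}c_k(0)+\int_0^te^{i(t-s)\sigma(k)}\Big(\sum_hV_h(s)c_{k-h}(s)+f_k(s)\Big)ds, \tag{2.3}$$
with
$$\|c\|:=\sup_{k,t}|c_k(t)|<\infty,\qquad \|f\|_*:=\sup_k\|f_k\|_{L^1(0,T)}<\infty .$$
When no source is mentioned, $f=0$. A $\sigma$-solution is *normalized* if $\sup_k|c_k(0)|\le1$ and $|\langle c_0(0),e\rangle|\ge J^{-1/2}$ for some unit vector $e\in\ker\sigma(0)$.

Square summable data $c_k(0)\in D(\sigma(k))$ give, by Picard iteration, a unique solution in $C([0,T];L^2)$. For $\sigma=\omega$ these are the solutions of (1.1).

Put $C_0=\exp\sum_h(1+|h|)^d\|V_h\|_{L^1}$. For any $t,t_0\in[0,T]$, Gronwall's lemma gives
$$\|c\|\le C_0\Big(\sup_k|c_k(t_0)|+\|f\|_*\Big),\qquad\text{and}\qquad \|u(t)\|_{L^2}\le C_0\|u(t_0)\|_{L^2}\ \text{ if }f=0. \tag{2.4}$$
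We shall use the submultiplicative weights $w_n(h)=(1+|h|/n)^d$, $n\geq1$. Since $w_n(k-h)\le w_n(k)w_1(h)$, the same argument shows that, for $f=0$,
$$|c_k(0)|\le w_n(k)\ \text{ for all }k\quad\Longrightarrow\quad|c_k(t)|\le C_0w_n(k)\ \text{ for all }k,t. \tag{2.5}$$

If $u$ is a $\sigma$-solution with source $f$ and $\lambda=(k,\tau)\in\Lambda(\sigma)$, then $e^{-i(k\cdot x+\tau t)}u$ is a $\sigma^\lambda$-solution. Its support and the norm of its source are unchanged. If $c_k(0)\ne0$, we can choose $\tau$ with a unit eigenvector $e$ such that $|\langle c_k(0),e\rangle|\ge J^{-1/2}|c_k(0)|$. We call this operation *recentering at $k$*.

**Lemma 2.1.** *Let $\sigma_n\to\sigma$. Let $u_n$ be $\sigma_n$-solutions with sources $\|f_n\|_*\to0$ and coefficients $|c^{(n)}_k(t)|\le Cw_n(k)$. Then a subsequence converges in $\mathcal D'(\mathbb T^d\times(0,T))$ to a $\sigma$-solution $u$.*

*If moreover $\limsup_n|c_k^{(n)}(0)|\le1$ for every $k$, and $\liminf_n|\langle c_0^{(n)}(0),e_n\rangle|\ge J^{-1/2}$ for some unit vectors $e_n\in\ker\sigma_n(0)$, then $u$ is normalized.*

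*Proof.* By a diagonal argument we may assume (2.1) for each sequence $\sigma_n(k)$. Fix $k$ and $j$, and put $\gamma_n=\langle c_k^{(n)},e_{n,j}\rangle$.

If $\tau_{n,j}=\infty$, then $\gamma_n=0$. Otherwise (2.3) shows that, up to an error at most $\|f_n\|_*$, the function $e^{-it\tau_{n,j}}\gamma_n$ has a derivative bounded by $C\sum_h|V_h(t)|w_1(k-h)$. This bound is integrable and independent of $n$. By the Arzelà–Ascoli theorem we may assume that these functions converge uniformly, for all $k$ and $j$.

If $\tau_j$ is finite, $\gamma_n$ therefore converges uniformly. If $\tau_j=\infty$, it tends to zero weak-$*$ in $L^\infty(0,T)$ by the Riemann–Lebesgue lemma. Thus $c_k^{(n)}$ converges weak-$*$ to a continuous function $c_k$ with $|c_k|\le C$. Its value $c_k(0)$ is the projection of $\lim c_k^{(n)}(0)$ onto $D(\sigma(k))$.

In the components of (2.3) with finite $\tau_j$ we pass to the limit term by term, the series in $h$ being dominated. Hence $u$ is a $\sigma$-solution. The polynomial bound on the coefficients gives convergence in $\mathcal D'$. The last assertion holds because any limit of $(e_n)$ belongs to $\ker\sigma(0)$. ∎

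**Lemma 2.2.** *If (1.2) holds, then it holds for the $L^2$ $\sigma$-solutions, for every $\sigma\in X(\omega)$.*

*Proof.* The inequality holds with the same constant for each $\sigma_n=\omega^{\lambda_n}$. Suppose $\sigma_n\to\sigma$, and let $u$ be an $L^2$ $\sigma$-solution. Let $u_n$ be the $\sigma_n$-solution whose initial coefficients are the projections of $c_k(0)$ onto $D(\sigma_n(k))$. Put
$$G_k=\sum_hV_hc_{k-h},\qquad \Delta_{n,k}(t)=e^{it\sigma_n(k)}-e^{it\sigma(k)},$$
$$\varepsilon_{n,k}=\sup_t\Big|\Delta_{n,k}(t)c_k(0)+\int_0^t\Delta_{n,k}(t-s)G_k(s)\,ds\Big| .$$
For fixed $k$ we have $\varepsilon_{n,k}\to0$. This follows from (2.1), the inclusion $c_k(0)\in D(\sigma(k))$ and the Riemann–Lebesgue lemma. Also $\varepsilon_{n,k}\le2|c_k(0)|+2\|G_k\|_{L^1}$, which is square summable by Minkowski's inequality. Hence $\sum_k\varepsilon_{n,k}^2\to0$.

Subtracting the two equations (2.3) and applying Gronwall's lemma, we get $u_n\to u$ in $C([0,T];L^2)$. The inequality passes to the limit. ∎

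**Lemma 2.3.** *Suppose that*
$$\sigma(k+h)=\sigma(k)-v\cdot h\quad\text{for all }k\in\mathbb Z^d,\ h\in H. \tag{2.6}$$
*If $u$ is a $\sigma$-solution and $\varphi\in C^\infty(\mathbb T^d)$ is invariant under translations by $\mathbb T_H$, then $\varphi(x-tv)u$ is a $\sigma$-solution.*

*Proof.* For $\varphi=e^{ih\cdot x}$ with $h\in H$, this follows from (2.3) and (2.6). A general $\varphi$ is an absolutely convergent sum of such exponentials. ∎

## 3. Recurrence and flatness

Let $\sigma\in X(\omega)$. A sequence $\lambda_n\in\Lambda(\sigma)$ is a *return sequence* if $\sigma^{\lambda_n}$ converges to some $\eta$ such that $\sigma\in X(\eta)$.

Let $S=S(\sigma)$ be the smallest linear subspace of $\mathbb R^{d+1}$ from which every return sequence stays at a bounded distance. It exists because the whole space has this property, and the property is preserved by intersecting two subspaces.

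**Proposition 3.1.** *If $(h,s)\in S$ and $h\in\mathbb Z^d$, then $\sigma(k+h)=\sigma(k)+s$ for all $k\in\mathbb Z^d$.*

We first show that polynomial relations propagate along $S$. Fix an open set $O\subset\mathcal X$ and a degree $\nu$. Let $\mathcal P$ be the space of $J\times J$ matrix polynomials on $\mathbb R^{d+1}$ of degree at most $\nu$, and let $\Theta_\lambda F=F(\cdot+\lambda)$. For $\eta\in\mathcal X$ define
$$I(\eta)=\{F\in\mathcal P:\ F(\lambda)\text{ vanishes on }\ker\eta^\lambda(0)\text{ whenever }\lambda\in\Lambda(\eta)\text{ and }\eta^\lambda\in O\}.$$

**Lemma 3.2.** *We have $\Theta_\lambda I(\sigma)=I(\sigma)$ for every $\lambda\in S$.*

The lemma rests on the classical fact that orbits of algebraic group actions are locally closed. We give a direct argument.

*Proof.* The spaces $I(\eta)$ have two properties.

(a) $I(\eta^\lambda)=\Theta_\lambda I(\eta)$. This is immediate from the definition.

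(b) If $\eta_n\to\eta$, $F_n\in I(\eta_n)$ and $F_n\to F$, then $F\in I(\eta)$. Indeed, let $\lambda=(k,\tau)\in\Lambda(\eta)$ with $\eta^\lambda\in O$. By (2.1), $\ker\eta^\lambda(0)$ is spanned by limits $e_j$ of eigenvectors $e_{n,j}$ of $\eta_n(k)$ with eigenvalues $\tau_{n,j}\to\tau$. Since $O$ is open, $F_n(k,\tau_{n,j})e_{n,j}=0$ for large $n$. Hence $F(\lambda)e_j=0$.

Let $\ell=\dim I(\sigma)$. We may assume $\ell\ge1$. Let $\mathbf w\in\bigwedge^\ell\mathcal P$ be the exterior product of a basis of $I(\sigma)$. On $\bigwedge^\ell\mathcal P$ we have $\Theta_\lambda=\exp L_\lambda$, where $L_\lambda$ is induced by $\lambda\cdot\nabla$. The operators $L_\lambda$ are nilpotent, commute, and depend linearly on $\lambda$.

The subspace $S'=\{\lambda:L_\lambda\mathbf w=0\}$ leaves $I(\sigma)$ invariant, so it suffices to prove $S\subset S'$. Thus we must show that $L_{\lambda_n}\mathbf w$ is bounded along every return sequence. Subsequences of return sequences are return sequences, so it is enough to find a bounded subsequence.

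Let $\sigma^{\lambda_n}\to\eta$ with $\sigma\in X(\eta)$. By (a), (b) and the compactness of the Grassmannian, a subsequence of $\Theta_{\lambda_n}I(\sigma)$ converges to a subspace of $I(\eta)$. In the same way, translates of $I(\eta)$ converge to a subspace of $I(\sigma)$. The two dimensions are therefore equal. If $\mathbf w'$ represents $I(\eta)$, there are scalars $\kappa_n$ with
$$\kappa_n\Theta_{\lambda_n}\mathbf w\to\mathbf w',$$
and $\mathbf w$ is a limit of multiples of translates of $\mathbf w'$.

Let $M^+$ be the span of all vectors $L_{\mu_1}\cdots L_{\mu_j}\mathbf w$ with $j\ge1$. Nilpotency gives $\mathbf w\notin M^+$. Put $M=\mathbb C\mathbf w\oplus M^+$. Both spaces are translation invariant, and $\Theta_\lambda\mathbf w\in\mathbf w+M^+$.

It follows that $\mathbf w'\in M$. Moreover $\mathbf w'\notin M^+$, since otherwise $\mathbf w\in M^+$. Projecting onto $\mathbb C\mathbf w$, we see that $\kappa_n$ has a nonzero limit. Hence $\Theta_{\lambda_n}\mathbf w$ is bounded. As $\Theta_{\lambda_n}$ commutes with every $L_\mu$, the operators $\Theta_{\lambda_n}|_M$ are bounded. Finally,
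$$L_{\lambda_n}=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}(\Theta_{\lambda_n}-1)^j$$
is a sum of a fixed finite number of terms, so it is bounded on $M$. ∎

*Proof of Proposition 3.1.* Suppose first that $\sigma\notin X_\infty(\omega)$. Then $\sigma=\omega^\lambda$ for some $\lambda$. An unbounded return sequence would have its limit $\eta$ in $X_\infty(\omega)$, which would give $\sigma\in X(\eta)\subset X_\infty(\omega)$. So $S=\{0\}$, and there is nothing to prove.

Now let $\sigma=\lim\omega^{(k_n,\tau_n)}$ with $|k_n|\to\infty$.

*Step 1: rational approximation.* Replace $a$ by its Taylor polynomial of degree $m$ at $k_n$, and put $q_n=q(k_n+\cdot)$. We obtain Hermitian polynomials $p_n$ of bounded degree such that, for each fixed $k$,
$$\omega^{(k_n,\tau_n)}(k)=p_n(k)/q_n(k)+o(1)\quad\text{whenever }q_n(k)\ne0 .$$
Put $r_n=q_n(p_n-iq_n)^{-1}$ where $q_n\neq0$, and $r_n=0$ elsewhere. The resolvent identity gives $r_n(k)\to r(\sigma(k))$. The polynomials
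$$Q_n=q_n\det(p_n-iq_n),\qquad P_n=q_n^2\operatorname{adj}(p_n-iq_n)$$
have bounded degrees and satisfy $Q_nr_n=P_n$ on $\mathbb Z^d$. Also $Q_n(k)\ne0$ whenever $r_n(k)\neq0$.

*Step 2: the exceptional set.* For extended matrices, write $\alpha\subset\beta$ if every eigenvector of $\alpha$ with finite eigenvalue is an eigenvector of $\beta$ with the same eigenvalue. This is equivalent to $r(\beta)r(\alpha)=r(\alpha)^2$, so it is a closed condition.

We shall prove that
$$N=\{k\in\mathbb Z^d:\sigma(k)+s\not\subset\sigma(k+h)\}$$
is empty. Applied to both $(h,s)$ and $(-h,-s)$, this gives the proposition.

Apply Lemma 3.2 with $O=\{\eta:\eta(0)+s\not\subset\eta(h)\}$. Consider all triples $(k,\tau,e)$ with $k\in N$, $\tau\in\mathbb R$ and $\sigma(k)e=\tau e$. The lemma gives, for every matrix polynomial $F$,
$$F(k,\tau)e=0\text{ for all triples}\quad\Longrightarrow\quad F(k\pm h,\tau\pm s)e=0\text{ for all triples}. \tag{3.1}$$
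Note that $D(\sigma(k))\neq\{0\}$ for every $k\in N$.

*Step 3: a contradiction.* Suppose $N\ne\emptyset$. Let $Z\subset\mathbb R^d$ be the common zero set of all polynomials vanishing on $N$. Applying (3.1) to scalar polynomials independent of $\tau$, we get $Z+h=Z$.

For large $n$, $Q_n$ does not vanish identically on $N$. The restrictions $(P_n,Q_n)|_Z$ lie in a fixed finite-dimensional space. After normalization and extraction, they converge to the restriction of a pair of polynomials $(P,Q)$ that is not identically zero on $Z$. We have
$$Q(k)\,r(\sigma(k))=P(k)\quad\text{for }k\in Z\cap\mathbb Z^d. \tag{3.2}$$

If $Q$ vanished on $Z$, then $P$ would vanish on $N$ and hence on $Z$, which is impossible. Since $Z+h=Z$, the polynomial $Q(\cdot+h)$ does not vanish identically on $Z$ either. So there is $k^*\in N$ with $Q(k^*+h)\ne0$.

The equation $\sigma(k)e=\tau e$ is equivalent to $(\tau-i)r(\sigma(k))e=e$. By (3.2), the polynomial
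$$F(\xi,\tau)=(\tau-i)P(\xi)-Q(\xi)I$$
satisfies the hypothesis of (3.1). Hence $F(k^*+h,\tau+s)e=0$ for every finite eigenpair $(\tau,e)$ of $\sigma(k^*)$. Using (3.2) at $k^*+h$ and dividing by $Q(k^*+h)$, we find $\sigma(k^*+h)e=(\tau+s)e$. This contradicts $k^*\in N$. ∎

Taking $h=k=0$ in Proposition 3.1 shows that $S$ contains no vector $(0,s)$ with $s\ne0$. Hence
$$S=\{(\xi,-v\cdot\xi):\xi\in E\} \tag{3.3}$$
for some subspace $E\subset\mathbb R^d$, possibly irrational, and some $v\in\mathbb R^d$. With $H=E\cap\mathbb Z^d$, both (2.6) and (2.2) hold. In particular, $(H,v)$ is flat.

## 4. Observability

This section proves Theorem 1.1.

### 4.1. Necessity of (G)

Suppose that $\chi$ vanishes on the front determined by $x_0$ and a flat pair $(H,v)$.

The elements of $X(\omega)$ satisfying (2.2) form a nonempty compact set. The group $H$ acts on it continuously by $\sigma\mapsto\sigma^{(h,-v\cdot h)}$. Choose $\sigma$ in a minimal nonempty closed $H$-invariant subset. Every sequence in the group $\{(h,-v\cdot h):h\in H\}$ then has a subsequence that is a return sequence. So this group lies at a bounded distance from $S(\sigma)$, and is therefore contained in it. Proposition 3.1 gives (2.6).

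Let $u$ be the $\sigma$-solution whose initial value is a constant unit vector in $\ker\sigma(0)$. Choose smooth $\mathbb T_H$-invariant functions $\varphi_j$, normalized in $L^2$ and supported within distance $1/j$ of $x_0+\mathbb T_H$. By Lemma 2.3, the functions $u_j=\varphi_j(x-tv)u$ are $\sigma$-solutions. They satisfy $\|u_j(0)\|_{L^2}=1$, and $\|u_j(t)\|_{L^2}\le C_0$ by (2.4).

Their supports shrink to the front, so $\chi u_j\to0$ in $L^2$. By Lemma 2.2, (1.2) fails.

### 4.2. Sufficiency of (G)

Assume that (1.2) fails. We shall find a front on which $\chi$ vanishes. Put
$$U=\{(x,t):0<t<T,\ \chi(x,t)\ne0\}.$$
Let $U_\delta$ be the set of points at distance greater than $\delta$ from the complement of $U$ in $\mathbb T^d\times\mathbb R$.

Let $B$ be the set of $\sigma\in X(\omega)$ that have a normalized solution vanishing in $U$. It is closed, by (2.4) and Lemma 2.1.

**Lemma 4.1.** *The set $B$ is not empty.*

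*Proof.* By summing bump functions with small coefficients, choose a smooth $\psi$ that is positive on $U$ and satisfies $0\le\psi\le|\chi|$. Fix $n$, and put $C_n=\sum_hw_n(h)^{-2}<\infty$. Since (1.2) fails, there is a nonzero solution $u$ of (1.1) such that the Fourier coefficients $\beta_k(t)$ of $\psi u$ satisfy
$$\sum_k\|\beta_k\|^2_{L^2(0,T)}\le\frac1{nC_n(2n+1)^d}\sum_k|c_k(0)|^2 .$$

Call $l\in\mathbb Z^d$ a *peak* if $|c_{l+h}(0)|\le w_n(h)|c_l(0)|$ for all $h$. Given $k$, choose $l$ maximizing $|c_l(0)|/w_n(l-k)$. Then $l$ is a peak, because $w_n$ is submultiplicative, and $|c_k(0)|\le|c_l(0)|/w_n(l-k)$. Therefore
$$\sum_k|c_k(0)|^2\le C_n\sum_{l\text{ peak}}|c_l(0)|^2 .$$
Combining the two inequalities gives
$$\sum_{l\text{ peak}}\ \sum_{|h|\le n}\|\beta_{l+h}\|_{L^2}^2\le\frac1n\sum_{l\text{ peak}}|c_l(0)|^2 .$$
Some peak $l$ thus satisfies $\sum_{|h|\le n}\|\beta_{l+h}\|_{L^2}^2\le|c_l(0)|^2/n$.

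Recenter $u$ at $l$, divide by $|c_l(0)|$, and call the result $u_n$. By (2.5) and Lemma 2.1, a subsequence converges to a normalized $\sigma$-solution $u_\infty$ with $\sigma\in X(\omega)$. Every Fourier coefficient of $\psi u_n$ tends to zero in $L^2(0,T)$. Hence $\psi u_\infty=0$, and $\sigma\in B$. ∎

By compactness and Zorn's lemma, there is a minimal closed invariant subset $Y\subset X(\omega)$ that meets $B$. Fix $\sigma\in Y\cap B$. If $\eta\in X(\sigma)\cap B$, then $X(\eta)=Y$ by minimality. Consequently,
$$\sigma^{\lambda_n}\to\eta\in B\quad\Longrightarrow\quad(\lambda_n)\text{ is a return sequence}. \tag{4.1}$$
Let $E$, $v$ and $H=E\cap\mathbb Z^d$ be associated with $\sigma$ as in (3.3).

**Lemma 4.2.** *There is $R\ge1$ such that every $\sigma$-solution with source $f$ that vanishes in $U_{1/R}$ satisfies*
$$\|c\|\le R\Big(\|f\|_*+\sup_{\operatorname{dist}(k,E)\le R}|c_k(0)|\Big). \tag{4.2}$$

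*Proof.* Otherwise there is a counterexample $(c^{(n)},f_n)$ for each $R=n$. By (2.4), $\|c^{(n)}\|\le2C_0\sup_k|c_k^{(n)}(0)|$ for large $n$. Scale so that this supremum is $1$. Then
$$\|f_n\|_*+\sup_{\operatorname{dist}(k,E)\le n}|c_k^{(n)}(0)|\le 2C_0/n .$$
Choose $k_n$ with $|c_{k_n}^{(n)}(0)|\to1$. For large $n$ we have $\operatorname{dist}(k_n,E)>n$.

Recenter at $k_n$ and apply Lemma 2.1. Along a subsequence, $\sigma^{(k_n,\tau_n)}\to\eta$, and $\eta$ has a normalized solution vanishing in $\bigcup_nU_{1/n}=U$. Thus $\eta\in B$. By (4.1), $(k_n,\tau_n)$ is a return sequence, so $\operatorname{dist}(k_n,E)$ is bounded. This is a contradiction. ∎

From now on $u$ is a normalized $\sigma$-solution vanishing in $U$. Its derivatives also vanish in $U$, which allows us to iterate (4.2).

**Lemma 4.3.** *There are $\delta,C>0$ such that $|c_k(t)|\le Ce^{-\delta|\theta\cdot k|/2}$ for all $k$, all $t$ and all unit vectors $\theta\in E^\perp$.*

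*Proof.* For $\varepsilon>0$ let $\phi(k)=\varepsilon^{-1}\sin(\varepsilon\,\theta\cdot k)$. This function is bounded and $1$-Lipschitz, and $|\phi(k)|\le\operatorname{dist}(k,E)$.

The distribution $\phi(D)^nu$ is a combination of translates of $u$ by at most $n\varepsilon$. It therefore vanishes in $U_{1/R}$ when $n\varepsilon\le1/R$. It is a $\sigma$-solution with source
$$f_k=\sum_h\big(\phi(k)^n-\phi(k-h)^n\big)V_hc_{k-h}.$$
Put
$$A_n=\frac{\|\phi^nc\|}{n!},\qquad b_j=\sum_h\frac{|h|^j}{j!}\|V_h\|_{L^1}.$$
The binomial formula gives
$$|\phi(k)^n-\phi(k-h)^n|\le\sum_{j=1}^n\binom nj|h|^j|\phi(k-h)|^{n-j},$$
so $\|f\|_*\le n!\sum_{j=1}^nb_jA_{n-j}$. Now (4.2) yields
$$A_n\le R\sum_{j=1}^nb_jA_{n-j}+\frac{R^{n+1}}{n!}\qquad\text{for }0\le n\le\frac1{R\varepsilon}.$$

By (A2) we can choose $\delta>0$ so small that
$$R\sum_{j\ge1}b_j\delta^j=R\sum_h(e^{\delta|h|}-1)\|V_h\|_{L^1}\le\tfrac12 .$$
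By induction, $\delta^nA_n\le2Re^{\delta R}$ in the same range of $n$. Letting $\varepsilon\to0$, we obtain
$$\frac{(\delta|\theta\cdot k|)^n}{n!}\,|c_k(t)|\le2Re^{\delta R}\qquad\text{for all }n\ge0.$$
It remains to multiply by $2^{-n}$ and sum over $n$. ∎

*End of the proof of Theorem 1.1.* Fix $t\in(0,T)$, and let $U(t)=\{x:(x,t)\in U\}$. Since $u$ is continuous in time with values in $\mathcal D'(\mathbb T^d)$, the distribution $u(t)$ vanishes in $U(t)$.

Let $\zeta\in C_c^\infty(U(t))$ and let $\theta\in E^\perp$ be a unit vector. By Lemma 4.3, the function $y\mapsto\langle u(t),\zeta(\cdot-y\theta)\rangle$ is real analytic on $\mathbb R$. It vanishes near $0$, and hence everywhere. Thus $u(t)$ vanishes in $U(t)+E^\perp$.

The characters of $\mathbb T^d$ that are trivial on the image of $E^\perp$ are those indexed by $E\cap\mathbb Z^d=H$. This image is therefore dense in $\mathbb T_H$. Since $U(t)$ is open,
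$$u(t)=0\quad\text{in }U(t)+\mathbb T_H. \tag{4.3}$$

Choose $x_0\in\operatorname{supp}u(0)$. The pair $(H,v)$ is flat, and we claim that its front through $(x_0,0)$ misses $U$. Suppose that it meets $U$ at time $t_0$. Then $x_0$ belongs to the open $\mathbb T_H$-invariant set $U(t_0)+\mathbb T_H-t_0v$. Averaging a bump function over $\mathbb T_H$, we find a smooth invariant $\varphi$ supported in this set, with $\varphi(x_0)>0$.

By Lemma 2.3, $\varphi(x-tv)u$ is a $\sigma$-solution. By (4.3) it vanishes at time $t_0$, so by (2.4) it vanishes identically. Thus $\varphi\,u(0)=0$, contrary to the choice of $x_0$.

The front therefore misses $U$, and by continuity $\chi$ vanishes on all of it. Hence (G) fails. ∎

## 5. Examples and the role of analyticity

*Proof of Corollary 1.2.* A flat pair with $H\neq\{0\}$ exists exactly when (1.4) holds for some $h\ne0$. Its fronts are proper closed subsets, so some $\chi\not\equiv0$ vanishes on one of them. If there is no such pair, the only front is $\mathbb T^d\times[0,T]$. Theorem 1.1 gives the first assertion.

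For a scalar polynomial, (1.4) says that the polynomials $j\mapsto\omega(k_n+jh)-\omega(k_n)$ converge pointwise to $js$. Their degrees are bounded, so their coefficients converge. The coefficient of $j^{\deg\omega}$ is the value of the principal part at $h$, which proves (1).

If $\omega$ has integer coefficients, the convergent coefficients are eventually constant. Then $\omega$ is affine on $k_n+\mathbb Zh$ for large $n$. Conversely, an affine line gives (1.4) with a constant sequence. This proves (2). ∎

**Remark.** By Corollary 1.2, the equation with $\omega=(k_1-\sqrt2k_2)^2$ is observable from every open set. Its frequency set is not sparse in the sense of [8]. Indeed, the frequencies above $k=(\lfloor\sqrt2j\rfloor,j)$ form an infinite chain with steps bounded by a constant $C$. Any finite cover by sets with gaps $\gamma_i$ therefore satisfies $\sum_i1/\gamma_i\ge1/C$. So sparseness does not account for all observable equations, even among quadratic ones.

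*Proof of Corollary 1.3.* Let $(H,v)$ be flat, with associated sequence $(k_n)$, and let $h\in H\setminus\{0\}$.

(1) The coefficient of $j^3$ in $\omega(k_n+jh)$ is $h_1|h|^2$, so $h_1=0$. The coefficient of $j^2$ is then $k_{n,1}|h|^2$, so $k_{n,1}=0$ for large $n$. This is impossible if $K=\{k_1\ne0\}$.

If $K=\mathbb Z^d$, we obtain $H\subset\{0\}\times\mathbb Z^{d-1}$ and $v\cdot h=0$ on $H$. Every front then contains a set $\mathbb T\times\{y\}\times[0,T]$. These sets are themselves fronts, as we see by taking $H=\{0\}\times\mathbb Z^{d-1}$, $k_n=0$ and $v=0$.

(2) We may assume $|k_n|\to\infty$. Indeed, if $k_n=k$ along a subsequence, then $\omega$ is affine on $k+H$, and we can use $k+nh$ instead.

Write $k_n=(l,\mu l)$, omitting the index $n$. Let $\epsilon=\pm1$ be the sign in $\omega$, and put $\beta=(h_2-\mu h_1)^2$. Then
$$\omega(k_n+jh)-\omega(k_n)=(l+jh_1)^3-l^3+\epsilon\Big((2\mu h_2-\mu^2h_1)j+\frac{\beta j^2}{l+jh_1}\Big). \tag{5.1}$$

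Suppose that $|\mu/l|\to\infty$ along a subsequence, and take $j=1$. If $h_1\ne0$, then (5.1) equals $-\epsilon\mu^2h_1l/(l+h_1)+o(\mu^2)$. If $h_1=0$, it equals $2\epsilon\mu h_2+O(1)$. Both expressions are unbounded, which contradicts flatness. Hence $\mu=O(l)$, and so $|l|\to\infty$ and $\beta=O(l^2)$.

Expanding $1/(l+jh_1)$, we see that (5.1) is, up to $o(1)$, a cubic polynomial in $j$. Its coefficients of $j^2$ and $j^3$ are
$$\alpha_2=3lh_1^2+\epsilon\beta/l,\qquad\alpha_3=h_1^3-\epsilon h_1\beta/l^2 .$$
Both must tend to zero. Since $\alpha_3+h_1\alpha_2/l=4h_1^3$, we get $h_1=0$. Thus every front contains a moving circle $\{x_2=y+ct\}$.

Conversely, let $l\to\infty$ and $\mu\to-\epsilon c/2$. Then (5.1) shows that $(\{0\}\times\mathbb Z,(0,c))$ is flat, so every such circle is a front.

(3) We have $\omega(k+h)+\omega(k-h)-2\omega(k)=2\omega(h)$, so flatness implies $\omega=0$ on $H$. Conversely, if $\omega=0$ on $H$, then $(H,0)$ is flat, with $k_n=0$. Finally, a fixed set that meets every translate of $\mathbb T_H$ meets every moving one. ∎

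*Proof of Theorem 1.4.* (1) Let $f\ge0$ be a smooth function on $\mathbb R$ whose zero set is $[-1,1]$. The function
$$u_1(x)=f(\sqrt2x_1+x_2)+f(\sqrt2x_1-x_2)$$
satisfies $\omega(D)u_1=0$ in $\mathbb R^2$. It vanishes exactly on the rhombus $P=\{\sqrt2|x_1|+|x_2|\le1\}$.

Take $\zeta\in C_c^\infty((-\pi,\pi)^2)$ with $0\le\zeta\le1$ and $\zeta=1$ near $P$. Then $u=\zeta u_1+1-\zeta$ is smooth on $\mathbb T^2$, zero on $P$ and positive elsewhere. Also $\omega(D)u=0$ near $P$. Define $W=-\omega(D)u/u$ outside $P$, and $W=0$ on $P$. Then $W$ is real and smooth, and $\omega(D)u+Wu=0$.

(2) By Gronwall's lemma, the solution operator $L^2_K\to C([0,T];L^2_K)$ depends continuously on $V\in L^1(0,T;C(\mathbb T^d))$ in operator norm. The set in question is therefore open. The potentials satisfying (A2) are dense. By Theorem 1.1, the set contains all of them if (G) holds, and none of them otherwise. ∎

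The function $u_1$ also shows that local unique continuation fails for this equation, even with $V=0$. The uniqueness contained in Theorem 1.1 is thus a global property of the torus, and it does not follow from Holmgren's theorem.

## 6. Controllability and stabilization results

*Proof of Theorem 1.5.* We use the duality argument of Dolecki and Russell [9]. Let $z$ solve (1.3) with $z(0)=0$, and let $u$ solve (1.1) with potential $-V^*$. Then
$$(z(T),u(T))_{L^2}=\int_0^T(g,\chi u)_{L^2}\,dt .$$
Exact controllability is the surjectivity of $g\mapsto z(T)$. This is equivalent to a lower bound for the adjoint map $u(T)\mapsto\chi u$. By (2.4), that bound is equivalent to (1.2) for the potential $-V^*$. This potential satisfies (A2), so Theorem 1.1 applies. ∎

*Proof of Theorem 1.6.* The operator $\mathsf A=i\omega(D)+\Pi V$ generates a group on $L^2_K$, and $\mathsf Bg=\Pi(\chi g)$ is bounded. We use two known results on such pairs.

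- If $(\mathsf A,\mathsf B)$ is exactly controllable in some time, then for every $\gamma>0$ there is a bounded $F$ with $\|e^{t(\mathsf A+\mathsf BF)}\|\le Ce^{-\gamma t}$ for $t\ge0$ [24, 15].
- If $\mathsf A$ is skew-adjoint, then $\mathsf A-\mathsf B\mathsf B^*$ is exponentially stable if and only if $(\mathsf A,\mathsf B)$ is exactly controllable in some time [19].

Both assertions now follow from Theorem 1.5. ∎

## 7. Further comments

The proof uses compactness and gives no estimate for the constant in (1.2). It would be interesting to find its behavior as $T\to0$ for the polynomials of Corollary 1.2(1).

We observe all components of the solution through a continuous weight. Theorem 1.1 does not cover partial observation of systems, merely measurable weights, or the oblique and moving segments proposed in [8].

Finally, our perturbations have order zero. Linearizing the ZK or KP equation at a nonzero solution produces first-order terms. Their commutators are too large for the iteration in Lemma 4.3, and they may change the limit equations themselves. We do not know what replaces (G) for general lower-order terms.
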